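# Exact Robust Boosting of Decision Stumps: Optimal Updates in Near-Linear Time and Convergence to the Global Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

For boosted decision stumps, the worst-case loss under $l_\infty$-attacks can be evaluated exactly. Andriushchenko and Hein showed that the stump which reduces this loss most can be found in $O(n^2\,T\log T)$ time per coordinate, for $n$ training points and $T$ stumps. For the exponential loss we solve the same problem exactly in $O((n+T)\log n)$ time, and we prove an $\Omega(n\log n)$ lower bound for unsorted data. On sorted data, the best update by *arbitrarily many* stumps on one coordinate takes only $O(n)$ time. For any other convex nonincreasing loss, this costs an extra factor logarithmic in the precision.

We then show that the stump-wise robustness bound loses nothing. The weights of any ensemble can be lowered so that the bound becomes exact while no robust margin decreases. As a consequence, $t$ boosting rounds of cost $O(dn)$ each, in dimension $d$, bring the exact robust loss within a factor $\exp(2M^2/(t+1))$ of that of every stump ensemble of total weight $M$. The exponent is optimal up to a constant factor. The tree-wise bound, in contrast, can fail completely already at depth two.

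## 1 Introduction

Deciding whether a tree ensemble has an adversarial example is NP-hard [2]. This remains true for stumps under $l_p$-attacks with $0<p<\infty$ [3]. Stumps under $l_\infty$-attacks are an exception. Andriushchenko and Hein [1] compute their exact robust loss and minimize it over one new stump in $O(n^2\,T\log T)$ time per coordinate. Their result leaves two questions open. Is quadratic time necessary for an exact update? And can a sequence of such updates be made to approach the best robust ensemble? The second question is not covered by the usual analysis of boosting, since the robust loss is not smooth in the weights.

Later methods gain speed by changing the objective. GROOT [4] uses a robust impurity score, and Horváth et al. [5] train smoothed ensembles. Guo et al. [6] fit trees for the adversarial 0/1 loss with $O(n\log n)$ complexity and combine them by AdaBoost. None of these computes the exact update of [1], for which we know no earlier subquadratic algorithm.

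Concerning convergence, Abernethy et al. [7] obtain zero robust training error under a robust weak learning condition. Zhang et al. [8] show that this condition is in general stronger than robust separability, and they maximize the minimum robust margin instead. These guarantees do not address minimization of the exact robust loss on arbitrary data.

**Contributions.** We answer both questions.

1. For the exponential loss, we compute the optimal stump update of any ensemble in $O((n+T)\log n)$ time per coordinate. The dependence on $n$ is optimal for unsorted data (Theorem 1).
2. We optimize all stumps on one coordinate jointly, including their number. On sorted data this takes $O(n)$ time for the exponential loss. For any convex nonincreasing loss it takes $O(n\log K)$ time on a grid of $K+1$ values (Theorem 2).
3. Every stump ensemble is dominated by one whose stump-wise bound is exact (Theorem 3). Near-tightness of this bound was observed empirically in [1].
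4. Shrinking the ensemble before each update gives convergence to the global infimum of the exact robust loss. The rate is optimal and independent of $n$, $d$ and $\epsilon$ (Theorem 4).

Proposition 5 shows that the third result is specific to stumps.

## 2 Robust Margins of Stump Ensembles

This section fixes the notation and the cost model.

**Robust loss.** We are given $\epsilon>0$ and points $(x_i,y_i)\in\mathbb R^d\times\{-1,1\}$, $i=1,\dots,n$, with both labels present. The robust margin and the robust loss of $F$ are
$$G(F;x,y)=\min_{\|\delta\|_\infty\le\epsilon}yF(x+\delta),\qquad R_L(F)=\frac1n\sum_{i=1}^nL(G_i(F)).$$
Here $G_i(F)=G(F;x_i,y_i)$, and $L:\mathbb R\to\mathbb R$ is convex and nonincreasing. We write $R$ when $L(u)=e^{-u}$, the loss used in [1]. The margin is positively homogeneous and superadditive in $F$.

**Stumps.** A stump is a function $w_l+w_r\mathbf 1_{x_k\ge b}$. An ensemble of $T$ stumps has the form $F(x)=\sum_kf_k(x_k)$. Each $f_k$ is a *step function*, meaning that it is right-continuous and piecewise constant with finitely many jumps. Let $T_k$ be its number of jumps, so that $\sum_kT_k\le T$. A closed interval of length $2\epsilon$ is called a *window*. As observed in [1],
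$$G_i(F)=\sum_{k=1}^dG_{ik},\qquad G_{ik}=\min_{|z-x_{ik}|\le\epsilon}y_if_k(z).$$

**Cost model.** Comparisons, real arithmetic, square roots, $\exp$, $\ln$ and evaluations of $L$ and $L'$ have unit cost. We sort the data and the jumps along each coordinate, and we tabulate all $G_{ik}$ and $G_i(F)$ by sliding-window minima. This takes $O((dn+T)\log(n+T))$ time once. After an update on coordinate $j$, the table is refreshed in $O(n+T_j)$ time. All upper bounds below assume this preprocessing.

## 3 Exact Robust Updates in Near-Linear Time

Fix a coordinate $j$ and write
$$f=f_j,\qquad z_i=x_{ij},\qquad I_i=[z_i-\epsilon,z_i+\epsilon],\qquad c_i=G_i(F)-G_{ij},\qquad\gamma_i=e^{-c_i}.$$
We first add one stump to $f$, and then replace $f$ altogether. Both algorithms use the fact that all windows have the same length, so their left and right endpoints appear in the same order.

### 3.1 The Optimal Single Stump

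Mark all endpoints of the $I_i$ and all jumps of $f$. Let $\zeta_1<\dots<\zeta_m$ consist of the marked points and the midpoints between consecutive marked points. Then $m\le4n+2T_j$.

The loss after adding $w_l+w_r\mathbf 1_{x_j\ge b}$ depends on $b$ only through the sets of values that $f$ takes on $I_i\cap(-\infty,b)$ and on $I_i\cap[b,\infty)$. These sets do not change while $b$ moves strictly between consecutive marked points. A threshold outside the marked range acts as a constant, which is covered by $w_r=0$. So it suffices to consider $b=\zeta_\tau$ for $\tau=1,\dots,m$.

Rounding a point of $I_i$ down to the grid keeps it in $I_i$. It also preserves the value of $f$ and the side of $\zeta_\tau$ on which the point lies. We may therefore replace $I_i$ by its grid points $\zeta_{l_i},\dots,\zeta_{r_i}$. With $\max\emptyset=0$, put
$$A_i=\gamma_i\max_{l_i\le a\le r_i,\ a<\tau}e^{-y_if(\zeta_a)},\qquad B_i=\gamma_i\max_{l_i\le a\le r_i,\ a\ge\tau}e^{-y_if(\zeta_a)}.$$
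The updated loss equals $\frac1n\big(e^{-w_l}P(w_r)+e^{w_l}N(w_r)\big)$, where
$$P(w)=\sum_{y_i=1}\max(A_i,B_ie^{-w}),\qquad N(w)=\sum_{y_i=-1}\max(A_i,B_ie^{w}).$$
The best $w_l$ is $\frac12\ln(P(w_r)/N(w_r))$, and it gives the loss $\frac2n\sqrt{P(w_r)N(w_r)}$. It remains to minimize $PN$ for every $\tau$. Since $\Theta(n)$ of the numbers $A_i,B_i$ can change between consecutive thresholds, we must do so without listing them.

Number the positive points by increasing $z_i$, so that $l_i$ and $r_i$ are nondecreasing. Among these points let $q_0=\#\{i:r_i<\tau\}$ and $q_1=\#\{i:l_i<\tau\}$. Then $B_i=0$ exactly for $i\le q_0$, and $A_i=0$ exactly for $i>q_1$.

For $q_0<i\le q_1$, the number $A_i/\gamma_i$ is a maximum over $[l_i,\tau-1]$, a range that shrinks as $i$ grows. The number $B_i/\gamma_i$ is a maximum over $[\tau,r_i]$, a range that expands. Hence the *knots* $\kappa_i=\ln(B_i/A_i)$ are already in nondecreasing order, whatever $f$ and $\gamma$ are.

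Set $\kappa_{q_0}=-\infty$ and $\kappa_{q_1+1}=\infty$. For $q_0\le q\le q_1$ define
$$P_q(w)=\sum_{i\le q}A_i+e^{-w}\sum_{i>q}B_i.$$
Then
$$P\ge P_q\ \text{ on }\mathbb R,\qquad P=P_q\ \text{ on }[\kappa_q,\kappa_{q+1}].\tag{1}$$
The function $w\mapsto N(-w)$ has the same description in terms of the negative points. The next two lemmas are proved in Appendix A.

**Lemma 1.** *After $O(n+m)$ preprocessing, the indices $q_0,q_1$, any knot, and the two coefficients of any $P_q$ can be computed in $O(1)$ time, for any given $\tau$. The same holds for $N$.*

**Lemma 2.** *Given this access, $PN$ can be minimized exactly in $O(\log n)$ time for each $\tau$.*

If the infimum is not attained, minimizing means returning its value and a direction $w_r\to\pm\infty$ in which it is approached. Running over all $\tau$ proves part (a) of the following theorem. Part (b) is proved in Appendix A.3.

**Theorem 1.**

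*(a) For every stump ensemble $F$ and coordinate $j$, the loss $R(F+w_l+w_r\mathbf 1_{x_j\ge b})$ can be minimized exactly over all $(b,w_l,w_r)\in\mathbb R^3$ in $O((n+T_j)\log n)$ time.*

*(b) For every $\epsilon>0$, an algebraic computation tree that decides from unsorted data whether some stump lowers $R$ has depth $\Omega(n\log n)$. This holds already for $d=1$ and $F=0$.*

In particular, the best update over all coordinates costs $O((dn+T)\log(n+T))$, including preprocessing. For $F=0$ the algorithm can be run in the variables $e^{w_l},e^{w_r}$ using only arithmetic, comparisons and square roots. So the two bounds match in the same model.

### 3.2 The Optimal Update with Arbitrarily Many Stumps

We now replace $f$ by the best step function $g$ with $|g|\le W$, for a given $W>0$. If $W\ge\|f\|_\infty+w_{\max}$, the competitors include every update by one stump whose leaf values are bounded by $w_{\max}$.

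A positive point $i$ and a negative point $k$ are in *conflict* if $I_i\cap I_k\neq\emptyset$. Following the conflict-graph formulation of Bhagoji et al. [9], consider
$$\min_{a\in[-W,W]^n}\ \sum_iL(c_i+y_ia_i)\quad\text{subject to }a_i\le a_k\text{ for every conflict }(i,k).\tag{2}$$
Every $g$ gives a feasible $a$ with the same total loss: take $a_i=\min_{I_i}g$ for positive points and $a_k=\max_{I_k}g$ for negative ones.

Conversely, let $a$ be feasible. Choose $\nu>0$ smaller than every nonzero gap between endpoints of the $I_i$, and put
$$g(z)=\max\big(\{-W\}\cup\{a_i:\ y_i=1,\ z_i-\epsilon\le z<z_i+\epsilon+\nu\}\big).$$
This step function has at most $2n$ jumps, and a sliding-window maximum computes it in $O(n)$ time. It satisfies $g\ge a_i$ on $I_i$ for positive $i$. The extension by $\nu$ creates no new conflict, so $g\le a_k$ on $I_k$ for negative $k$. Thus (2) is equivalent to the update problem.

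On general conflict graphs, [9] solves the cross-entropy version of such a program by up to $n$ maximum-flow computations. Our graph may have $\Theta(n^2)$ edges, but it never has to be built. For the exponential loss, Appendix B reads the solution off a shortest path in the plane.

**Theorem 2.** *Consider replacing $f_j$ by a step function with values in $[-W,W]$.*

*(a) For the exponential loss, an exact minimizer of the robust loss can be computed in $O(n)$ time.*

*(b) Let $L$ be convex and nonincreasing, and let $K\ge2$ be an integer. An exact minimizer among step functions with values in $\{-W+2Wt/K:\ t=0,\dots,K\}$ can be computed in $O(n\log K)$ time. If $L$ is $\Lambda$-Lipschitz on each $[c_i-W,c_i+W]$, its loss exceeds the optimum without the grid by at most $2W\Lambda/K$.*

## 4 Globally Optimal Robust Stump Ensembles

We first show that the stump-wise bound of [1] is lossless. We then use this to compare boosting with the best possible ensemble.

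### 4.1 The Stump-Wise Bound Is Lossless

Let $\sigma_{k,b}(x)=2\cdot\mathbf 1_{x_k\ge b}-1$. Let $H$ consist of all $\pm\sigma_{k,b}$ and the constants $\pm1$. Every stump ensemble can be written as $F=\sum_t\alpha_th_t$ with distinct $h_t\in H$ and $\alpha_t\ge0$. We call $\sum_t\alpha_t$ its *total weight*. The stump-wise bound is
$$G(F;x,y)\ge\sum_t\alpha_tG(h_t;x,y).$$
It can be arbitrarily loose when a window contains both an upward and a downward jump. The next lemma, proved in Appendix C.1, shows that such a pair never helps the classifier.

**Lemma 3.** *Let a step function $f$ have consecutive jumps of opposite signs at $b<b'$, where $b'-b<2\epsilon$. Obtain $g$ by changing $f$ only on $[b,b')$, reducing both jump sizes by the smaller of the two. Then $\min_Ig\ge\min_If$ and $\max_Ig\le\max_If$ for every window $I$.*

This is a step of the opening and closing operations of mathematical morphology [10]. For sets, these operations are known not to increase the adversarial 0/1 risk [11]; see [12] for the one-dimensional case. We apply them to the additive components of an ensemble.

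First cancel the common weight of any $\sigma_{k,b}$ and $-\sigma_{k,b}$, which leaves $F$ unchanged. Then scan the thresholds of each coordinate from left to right, keeping the surviving ones on a stack. Apply Lemma 3 to the current threshold and the top of the stack for as long as it applies. Each application lowers two weights, sets at least one to zero, and decreases no robust margin. The scan therefore takes linear time after sorting.

At the end, consecutive jumps of opposite signs on a coordinate are at least $2\epsilon$ apart, and hence so are all jumps of opposite signs. A stump is nonconstant on $[z-\epsilon,z+\epsilon]$ only if its threshold lies in $(z-\epsilon,z+\epsilon]$. So all stumps that are nonconstant on a given window have the same orientation, and one endpoint of the window is the worst case for all of them. Choosing this endpoint in each coordinate attains the stump-wise bound. We have proved:

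**Theorem 3.** *Given $F=\sum_{t=1}^T\alpha_th_t$, one can compute in $O(T\log T)$ time weights $0\le\alpha'_t\le\alpha_t$ such that $F'=\sum_t\alpha'_th_t$ satisfies*
$$\sum_t\alpha'_t\,G(h_t;x,y)=G(F';x,y)\ge G(F;x,y)\qquad\text{for all }x\in\mathbb R^d,\ y\in\{-1,1\}.$$

The construction uses no data. It follows that the exact robust loss and its stump-wise bound have the same infimum under any limit on the number of stumps or the total weight. This holds for every distribution and every nonincreasing loss, including the 0/1 loss.

### 4.2 Convergence to the Global Optimum

Assume that no single $h\in H$ has $G_i(h)=1$ for all $i$. Otherwise $R(\alpha h)=e^{-\alpha}$ and the problem is trivial. We combine the AdaBoost step [13] with the shrinking schedule of relaxed greedy approximation [14, 15].

**Algorithm 1.** Start with $F_0=0$. For $t=1,2,\dots$:

1. Put $\eta_t=2/(t+1)$ and $\bar F=(1-\eta_t)F_{t-1}$. Let $p$ be the probability vector with $p_i\propto e^{-G_i(\bar F)}$.
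2. Find $h\in H$ maximizing $\theta=\sum_ip_iG_i(h)$.
3. Let $F_t$ be any stump ensemble with $R(F_t)\le\sqrt{1-\theta^2}\,R(\bar F)$.

We have $0\le\theta<1$, by our assumption and because $\pm1\in H$. Since $G_i(h)\in\{-1,1\}$, superadditivity gives, for $\alpha\ge0$,
$$R(\bar F+\alpha h)\le R(\bar F)\,(\cosh\alpha-\theta\sinh\alpha).$$
The last factor has minimum $\sqrt{1-\theta^2}$, at $\alpha=\operatorname{artanh}\theta$. So the *default choice* $F_t=\bar F+(\operatorname{artanh}\theta)\,h$ is allowed in step 3.

The best stump of Theorem 1 over all coordinates is also allowed, with sufficiently large finite weights if the infimum is not attained. So is the update of Theorem 2(a) on the coordinate of $h$, for sufficiently large $W$.

The stump $\sigma_{k,b}$ has margin $1$ on a positive point exactly when $b\le x_{ik}-\epsilon$, and on a negative point exactly when $b>x_{ik}+\epsilon$. The case $-\sigma_{k,b}$ is symmetric. Step 2 is therefore one sweep over a fixed set of $O(n)$ thresholds per coordinate. With the default choice, $F_t$ has at most $t$ stumps and a round costs $O(dn)$.

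Now let $F^*$ be any ensemble of total weight at most $M>0$, and apply Theorem 3 to it. Let $\hat h$ be a random function that equals its $s$-th stump with probability $\alpha'_s/M$, and equals zero with the remaining probability. Then
$$M\,\mathbb E\,G_i(\hat h)\ge G_i(F^*)\quad\text{for all }i.\tag{3}$$
Write $\eta=\eta_t$. By the maximality of $\theta$, every outcome of $\hat h$, including zero, satisfies $\sum_ip_ie^{-\eta MG_i(\hat h)}\ge\sqrt{1-\theta^2}$. Taking expectations gives the first inequality below. The second follows from Hoeffding's lemma for $G_i(\hat h)\in[-1,1]$ together with (3). The third is Hölder's inequality.
$$\begin{aligned}R(F_t)&\le\frac1n\sum_ie^{-(1-\eta)G_i(F_{t-1})}\,\mathbb E\,e^{-\eta MG_i(\hat h)}\\&\le e^{\eta^2M^2/2}\,\frac1n\sum_ie^{-(1-\eta)G_i(F_{t-1})-\eta G_i(F^*)}\\&\le e^{\eta^2M^2/2}\,R(F_{t-1})^{1-\eta}R(F^*)^{\eta}.\end{aligned}$$
Thus $\Delta_t=\ln R(F_t)-\ln R(F^*)$ satisfies
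$$\Delta_t\le(1-\eta_t)\Delta_{t-1}+C\eta_t^2\tag{4}$$
with $C=M^2/2$. Multiplying by $t(t+1)$ gives $t(t+1)\Delta_t\le(t-1)t\,\Delta_{t-1}+4C$, and so $\Delta_t\le4C/(t+1)$. This proves part (a) below. Parts (b) and (c) are proved in Appendix C.

**Theorem 4.**

*(a) For all $t\ge1$, all $M>0$ and every stump ensemble $F^*$ of total weight at most $M$, Algorithm 1 satisfies*
$$R(F_t)\le\exp\Big(\frac{2M^2}{t+1}\Big)R(F^*).$$
*In particular, $R(F_t)$ converges to the infimum of $R$ over all stump ensembles.*

*(b) Let $L$ be nonincreasing with $0\le L''\le\beta$, and let $M$ be given. In $O(dnt)$ time one can compute an ensemble $F_t$ of at most $t$ stumps with $R_L(F_t)\le R_L(F^*)+8\beta M^2/(t+1)$ for every $F^*$ of total weight at most $M$.*

*(c) Let $\epsilon<1/2$ and $t\ge1$. For a dense set of $M\in(0,2t]$, there are a dataset and an $F^*$ of total weight $M$ such that every ensemble $F$ of $t$ stumps has $R(F)\ge\exp\big(M^2/(16t)\big)R(F^*)$.*

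Algorithm 1 does not need to know $M$. Part (b) covers the logistic loss with $\beta=1/4$.

Inequality (3) also applies to boosting without shrinking, as in [1]. Suppose that some ensemble of total weight $1$ has robust margin at least $\rho>0$ on all training points. Then (3) gives $\theta\ge\rho$ for every $p$, so repeated optimal stump updates achieve $R(F_t)\le(1-\rho^2)^{t/2}$. For binary classification with stumps, robust separability therefore implies the weak learning condition of [7], and the gap found in [8] does not occur.

## 5 The Tree-Wise Bound for Deeper Trees

For an ensemble of trees $f^{(1)},\dots,f^{(T)}$, the method of [1] minimizes the tree-wise bound $\frac1n\sum_iL\big(\sum_tG_i(f^{(t)})\big)$. Theorem 3 has no analogue here, even if the certified ensemble may use much larger trees. The proof is in Appendix D.

**Proposition 5.** *Let $\epsilon=0.3$. For every $m\ge2$ there is a dataset in $[0,1]^{2m}$ with the following two properties. Some ensemble of depth-two trees has robust margin at least $1/2$ on every point. For every ensemble of trees with at most $m$ leaves each, the tree-wise bound is at least $L(0)$.*

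## 6 Conclusions and Outlook

For the exponential loss, the exact robust stump update costs about as much as sorting. After one added shrinking step, boosting converges to the best robust stump ensemble, with an optimal trade-off between accuracy and ensemble size.

Our results are theoretical, and we have not measured running times or test error. For losses other than the exponential loss we give a fast joint update and, for smooth losses, global convergence. Whether the best *single* stump for such losses can be found in near-linear time remains open, as does the exact multi-class problem raised in [1].

## A Proofs for the single-stump update

### A.1 Proof of Lemma 1

Consider the positive points. Put $e_a=e^{-f(\zeta_a)}$ and $E[l,r]=\max_{l\le a\le r}e_a$. After $O(m)$ preprocessing, a position of the maximum in any range can be found in $O(1)$ time [16]. This gives every $A_i$, $B_i$ and knot. The indices $q_0,q_1$ are tabulated for all $\tau$ in one sweep.

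For the coefficients, define
$$U(p,r)=\sum_{i\ge p,\ l_i\le r}\gamma_iE[l_i,r],\qquad D(r)=U(1,r),\qquad D(0)=0.$$
Since $l_i$ is nondecreasing, each plain sum of $\gamma_i$ below is a difference of tabulated prefix sums.

Let $\pi(r)$ be the largest $a<r$ with $e_a>e_r$, or $0$ if there is none. A stack computes all $\pi(r)$ in $O(m)$ time. We have $E[l,r]=E[l,\pi(r)]$ for $l\le\pi(r)$, and $E[l,r]=e_r$ for $\pi(r)<l\le r$. Hence
$$D(r)=D(\pi(r))+e_r\sum_{\pi(r)<l_i\le r}\gamma_i,$$
which tabulates $D$ in $O(m)$ time.

If no $i\ge p$ has $l_i\le r$, then $U(p,r)=0$. Otherwise let $a$ be a position of the maximum on $[l_p,r]$. For all $l\le a$ we have $E[l,r]=E[l,a]$, and therefore
$$D(r)-D(a)=\sum_{a<l_i\le r}\gamma_iE[l_i,r].$$
Every index in this sum exceeds $p$. The remaining terms of $U(p,r)$ have $E[l_i,r]=e_a$. Thus
$$U(p,r)=D(r)-D(a)+e_a\sum_{i\ge p,\ l_i\le a}\gamma_i$$
takes $O(1)$ time. Finally, for $q_0\le q\le q_1$,
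$$\sum_{i\le q}A_i=\sum_{i\le q_0}\gamma_iE[l_i,r_i]+U(q_0+1,\tau-1)-U(q+1,\tau-1).$$
The first term is a prefix sum of numbers that do not depend on $\tau$. Reversing the grid and the order of the points gives $\sum_{i>q}B_i$ in the same way. For the negative points use $e_a=e^{f(\zeta_a)}$. ∎

### A.2 Proof of Lemma 2

Each $P_q$ is positive and log-convex, so $\ln P=\max_q\ln P_q$ is convex. By (1), the derivative of $\ln P_q$ at a knot $\kappa_q$ is a subgradient of $\ln P$ there, even if several knots coincide. The same holds for $\ln N$. So $\Phi=\ln P+\ln N$ is a sum of two convex functions. Each has a sorted list of at most $n$ knots, with $O(1)$ access to every knot and to a subgradient at it.

We maintain numbers $\lambda\le\mu$, initially $-\infty$ and $\infty$, such that $\Phi$ is strictly decreasing to the left of $\lambda$ and nondecreasing to the right of $\mu$. From each list we have discarded a prefix of knots that are at most $\lambda$ and a suffix of knots that are at least $\mu$.

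While both lists are nonempty, take the median remaining knot of each. Call them $s\le s'$, and let $g,g'$ be the subgradients of the respective functions at these knots.

- If $g+g'\ge0$, then by convexity the right derivative of $\Phi$ is nonnegative on $[s',\infty)$. Set $\mu\leftarrow\min(\mu,s')$ and discard $s'$ and its successors in its list.
- If $g+g'<0$, then the left derivative of $\Phi$ is negative on $(-\infty,s]$. Set $\lambda\leftarrow\max(\lambda,s)$ and discard $s$ and its predecessors in its list.

Each step halves one list. The two monotonicity properties themselves force $\lambda\le\mu$.

Once one list is empty, (1) gives a single known formula for its function on $[\lambda,\mu]$. Let $s$ be the median remaining knot of the other list. If $s\le\lambda$ or $s\ge\mu$, discard the corresponding half at once. Otherwise we know a subgradient of $\Phi$ at $s$. Set $\mu=s$ if it is nonnegative and $\lambda=s$ if it is negative, and again discard half.

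After $O(\log n)$ steps both lists are empty. On $[\lambda,\mu]$ we then have $PN=u+ve^w+v'e^{-w}$ with known $u,v,v'\ge0$, which is minimized in closed form. Projecting $w$ onto $[\lambda,\mu]$ never increases $\Phi$, so this is the optimum over $\mathbb R$. ∎

### A.3 Proof of Theorem 1(b)

Let $n=2m$. Fix positive points at $5\epsilon k$ for $k=1,\dots,m$. The input is the vector $u\in\mathbb R^m$ of negative points, with sorted entries $u_{(1)}\le\dots\le u_{(m)}$. Note that $R(0)=1$.

Suppose $|u_{(k)}-5\epsilon k|\le2\epsilon$ for all $k$. Then the points form $m$ pairs with opposite labels and intersecting windows. For any $F$, the two margins of a pair sum to at most $0$, so their losses sum to at least $2$. Hence $R(F)\ge1$.

Suppose instead that $u_{(k)}>5\epsilon k+2\epsilon$ for some $k$. Let $h=1$ to the left of $b=u_{(k)}-\epsilon$, and $h=-1$ from $b$ on. This stump has robust margin $1$ on at least $k+(m-k+1)=m+1$ points and margin $-1$ on the rest. So $R(\alpha h)<1$ for small $\alpha>0$. If $u_{(k)}<5\epsilon k-2\epsilon$, use $b=5\epsilon k-\epsilon$ and the opposite orientation.

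The inputs for which no stump helps therefore form $m!$ disjoint closed cubes. By Ben-Or's theorem [17], deciding membership in a subset of $\mathbb R^m$ with $N$ connected components requires depth at least $c\log N-c'm$, for absolute constants $c,c'>0$. Here this is $\Omega(n\log n)$. ∎

## B Proof of Theorem 2

### B.1 The exponential loss

We use the taut string (or funnel) algorithm [18, 19] in the following form. Let $X_0<\dots<X_m$, and let a nonempty compact interval be given for each $X_i$, the first and last being single points. In $O(m)$ time one can compute the shortest polygonal graph $s$ with each $s(X_i)$ in its interval. It is linear between consecutive $X_i$. Its slope increases at $X_i$ only if $s(X_i)$ is the upper end of the interval, and decreases only if $s(X_i)$ is the lower end.

**Construction.** A point without conflicts gets the optimal value $a_i=y_iW$ and is removed. If no points remain, we are done. Otherwise number the remaining positive points $1,\dots,m$ and the negative points $1,\dots,m'$, both in increasing order. Write $\gamma_i,u_i$ and $\gamma'_k,v_k$ for their weights and variables. The objective is $\sum_i\gamma_ie^{-u_i}+\sum_k\gamma'_ke^{v_k}$.

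The conflicts of positive point $i$ form a nonempty range $l_i\le k\le r_i$. Both ends are nondecreasing in $i$, and all are found in one sweep. Since every negative point has a conflict, $l_1=1$, $r_m=m'$ and $l_{i+1}\le r_i+1$. Set $r_0=0$, $l_{m+1}=m'+1$, and
$$X_i=\gamma_1+\dots+\gamma_i,\qquad Y_k=\gamma'_1+\dots+\gamma'_k.$$
Let $s$ be the taut string with
$$Y_{l_{i+1}-1}\le s(X_i)\le Y_{r_i},\qquad i=0,\dots,m.\tag{5}$$
Let $\lambda_i$ be its slope in *column* $i$, the strip above $(X_{i-1},X_i)$.

All slopes are positive. To see this, take a maximal run $i,\dots,i'$ of columns with the smallest slope. The string starts or bends down at $X_{i-1}$, so $s(X_{i-1})=Y_{l_i-1}$. It ends or bends up at $X_{i'}$, so $s(X_{i'})=Y_{r_{i'}}$. Since $r_{i'}\ge l_i$, the string rises along this run.

Bends occur only at the heights $Y_k$. The string therefore has a single slope $\mu_k$ in *row* $k$, the strip of heights $(Y_{k-1},Y_k)$. With $[\,\cdot\,]_W$ denoting projection onto $[-W,W]$, output
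$$u_i=\big[-\tfrac12\ln\lambda_i\big]_W,\qquad v_k=\big[-\tfrac12\ln\mu_k\big]_W.$$
All of this takes $O(n)$ time.

**Feasibility.** Let $l_i\le k\le r_i$. It suffices to show $\mu_k\le\lambda_i$. If the string meets the open cell in column $i$ and row $k$, the two slopes are equal. There are two other cases.

- Suppose $s(X_i)\le Y_{k-1}$. A bend between column $i$ and row $k$ lies at some $X_p$ with $p\ge i$ and $s(X_p)\le Y_{k-1}<Y_{r_i}\le Y_{r_p}$. So the slope does not increase from column $i$ to row $k$.
- Suppose $Y_k\le s(X_{i-1})$. A bend between row $k$ and column $i$ lies at some $X_p$ with $p\le i-1$ and $s(X_p)\ge Y_k>Y_{l_i-1}\ge Y_{l_{p+1}-1}$. So the slope does not decrease from row $k$ to column $i$.

**Optimality.** Cut the string into segments, one for each open cell $(i,k)$ that it meets. By (5), each such pair is a conflict. Let $\xi_{ik},\xi'_{ik}>0$ be the width and height of the segment. Then $\sum_k\xi_{ik}=\gamma_i$ and $\sum_i\xi'_{ik}=\gamma'_k$, so for all $u,v$ the objective equals
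$$\sum_{(i,k)}\big(\xi_{ik}e^{-u_i}+\xi'_{ik}e^{v_k}\big).$$
Subject to $-W\le u_i\le v_k\le W$, each term is minimized at $u_i=v_k=[\frac12\ln(\xi_{ik}/\xi'_{ik})]_W$. Since $\xi'_{ik}/\xi_{ik}=\lambda_i=\mu_k$, our output minimizes all terms simultaneously. ∎

This splitting of the two class masses is a discrete counterpart of the dual problem in [20].

### B.2 General convex losses

We use threshold decomposition for convex order-constrained problems [21], together with a linear-time solution of each threshold problem.

Let $v_0<\dots<v_K$ be the grid, and put
$$d_i(t)=L(c_i+y_iv_t)-L(c_i+y_iv_{t-1}),\qquad d(S,t)=\sum_{i\in S}d_i(t).$$
By convexity, $d_i(t)$ is nondecreasing in $t$. It is nonpositive for positive points and nonnegative for negative points.

Call a set $S$ *closed* if, with each positive point, it contains all points in conflict with it. Unions and intersections of closed sets are closed. Feasible grid vectors in (2) correspond to nested closed sets $S_t=\{i:a_i\ge v_t\}$, and the objective is a constant plus $\sum_{t=1}^Kd(S_t,t)$.

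Take a middle level $t^*$ and a closed set $S$ minimizing $d(S,t^*)$. In an optimal solution, replace $S_{t^*}$ by $S$. Replace $S_t$ by $S_t\cap S$ for $t>t^*$, and by $S_t\cup S$ for $t<t^*$. The sets stay nested and closed. The objective does not increase, because
$$\begin{aligned}d(S_t\setminus S,t)&\ge d(S_t\cup S,t^*)-d(S,t^*)\ge0&&(t>t^*),\\ d(S\setminus S_t,t)&\le d(S,t^*)-d(S\cap S_t,t^*)\le0&&(t<t^*).\end{aligned}$$
We may thus recurse on $S$ with values at least $v_{t^*}$, and on its complement with values at most $v_{t^*-1}$. The constraints between the two parts hold automatically, since $S$ is closed. The recursion has depth $O(\log K)$, and the subproblems at each depth are disjoint and remain sorted.

It remains to find $S$ in linear time. A set $S$ is closed exactly when the positive points inside it and the negative points outside it form a conflict-free set. Minimizing $d(S,t^*)$ means maximizing the sum of $|d_i(t^*)|$ over this set.

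A set is conflict-free exactly when any two consecutive members with opposite labels are more than $2\epsilon$ apart. In sorted order, the best value $V_i$ of such a set ending at $i$ therefore satisfies
$$V_i=|d_i(t^*)|+\max\big(\{0\}\cup\{V_k:\ k<i,\text{ and }y_k=y_i\text{ or }z_k<z_i-2\epsilon\}\big).$$
Running maxima and one moving pointer evaluate this recurrence in linear time. The total time is $O(n\log K)$, and the function $g$ of Section 3.2 takes only grid values.

Finally, rounding a feasible vector down to the grid preserves feasibility and moves each entry by at most $2W/K$. This gives the error bound. ∎

## C Remaining proofs for Section 4

### C.1 Proof of Lemma 3

Replacing $f$ by $-f$ if necessary, assume that $f$ jumps up at $b$ and down at $b'$. Then $g\le f$, which settles the maximum. The constant value of $g$ on $[b,b')$ is still at least its value immediately to the left of $b$, and at least $g(b')$.

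A window $I$ that meets $[b,b')$ is longer than this interval. So it contains $b'$ or points immediately to the left of $b$. Hence, for every window, $\min_Ig$ is attained outside $[b,b')$, where $g=f$. This gives $\min_Ig\ge\min_If$. ∎

### C.2 Proof of Theorem 4(b)

We run the Frank–Wolfe method [22] on the stump-wise margins. Let $\Psi(u)=\frac1n\sum_iL(u_i)$ and $\mathbf G(F)=(G_i(F))_{i\le n}$. Start from $u^0=0$ and $F_0=0$. In round $t$, choose $h_t\in H$ minimizing $\langle\nabla\Psi(u^{t-1}),\mathbf G(h)\rangle$, using the $O(dn)$ sweep of Section 4.2. Set
$$u^t=(1-\eta_t)u^{t-1}+\eta_tM\,\mathbf G(h_t),\qquad F_t=(1-\eta_t)F_{t-1}+\eta_tMh_t.$$
Then $u^t\in[-M,M]^n$. Superadditivity gives $\mathbf G(F_t)\ge u^t$, so $R_L(F_t)\le\Psi(u^t)$.

The minimum defining $h_t$ is at most $0$, since $\pm1\in H$. So $h_t$ is at least as good as every outcome of $\hat h$. Since $\nabla\Psi\le0$, inequality (3) yields
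$$\langle\nabla\Psi(u^{t-1}),M\,\mathbf G(h_t)\rangle\le\langle\nabla\Psi(u^{t-1}),\mathbf G(F^*)\rangle.$$
Each entry of $u$ moves by at most $2\eta_tM$. Taylor's theorem and then convexity give
$$\begin{aligned}\Psi(u^t)&\le\Psi(u^{t-1})+\eta_t\langle\nabla\Psi(u^{t-1}),\mathbf G(F^*)-u^{t-1}\rangle+2\beta M^2\eta_t^2\\&\le(1-\eta_t)\Psi(u^{t-1})+\eta_tR_L(F^*)+2\beta M^2\eta_t^2.\end{aligned}$$
This is (4) for $\Delta_t=\Psi(u^t)-R_L(F^*)$ and $C=2\beta M^2$. ∎

### C.3 Proof of Theorem 4(c)

As in sparsity lower bounds without an adversary [23], we use many independent weak features. Let $a=M/(2t)\le1$, and assume that $\mu=\tanh a$ is rational. This holds for a dense set of $M$.

Let $y$ be uniform on $\{-1,1\}$. Given $y$, let the coordinates of $x\in\{0,1\}^{2t}$ be independent with $\mathbb E[2x_k-1\mid y]=\mu y$. All probabilities are rational, so this is the empirical distribution of a finite dataset.

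The ensemble $F^*=a\sum_k\sigma_{k,1/2}$ has total weight $M$. Since $\epsilon<1/2$, perturbations do not affect it, and
$$R(F^*)=(\cosh a-\mu\sinh a)^{2t}=(\cosh a)^{-2t}.$$
An ensemble $F$ of $t$ stumps depends only on some set of $t$ coordinates. Let $P_\pm$ be their distributions given $y=\pm1$. The robust loss is at least the unperturbed loss, so
$$R(F)\ge\sum_{u\in\{0,1\}^t}\frac{P_+(u)e^{-F(u)}+P_-(u)e^{F(u)}}2\ge\sum_u\sqrt{P_+(u)P_-(u)}=(1-\mu^2)^{t/2}=(\cosh a)^{-t}.$$
Since $\ln\cosh a\ge a^2/4$ on $[0,1]$, we get $\ln\big(R(F)/R(F^*)\big)\ge ta^2/4=M^2/(16t)$. ∎

## D Proof of Proposition 5

There is one data point for each $u\in\{0,1\}^m$. Let $|u|$ be its number of ones.

- If $|u|$ is odd, take $x=(u,\frac12,\dots,\frac12)$ and $y=1$.
- If $|u|$ is even, take $x=(u,v)$ and $y=-1$, where $v\in\{0,1\}^m$ has $|u|/2$ ones.

Put $\chi_k=\mathbf 1_{x_k\ge1/2}$ and
$$F=\Big(\sum_{k\le m}\chi_k-2\sum_{k>m}\chi_k\Big)^2-\frac12.$$
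Expanding the square writes $F$ as a sum of trees of depth at most two. On the ball around a positive point, the bracket is an odd integer. On the ball around a negative point, it is zero. So all robust margins are at least $1/2$.

Now let $f$ be a tree with at most $m$ leaves, and put $g(u)=\min_{v\in[0.2,0.8]^m}f(u,v)$. The tree has at most $m-1$ splits, so $g$ ignores some coordinate of $u$. Flipping that coordinate flips the label, and hence $\sum_uy(u)g(u)=0$.

For a positive point, the ball contains $\{u\}\times[0.2,0.8]^m$, so the robust margin of $f$ is at most $g(u)$. For a negative point, the ball contains some $(u,v')$ with $v'\in\{0.2,0.8\}^m$, so the margin is at most $-f(u,v')\le-g(u)$. Therefore $\sum_iG_i(f)\le0$.

Summing over the trees of an ensemble shows that the tree-wise margins have nonpositive mean. Jensen's inequality and the monotonicity of $L$ give the lower bound $L(0)$. ∎
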